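# Sharp Thresholds for the Loss of Derivatives in PINN Error Estimates for Fractional Diffusion in Bounded Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdo, Chai, Hu and Yang bound $k$ time derivatives of the error of a mollified physics-informed neural network (PINN) for $\partial_t\psi+u\cdot\nabla\psi+\Lambda_D^\alpha\psi=f$ by residuals measured with $k$ additional spatial derivatives. We study how far this loss can be reduced in the PDE residual, keeping it in the initial error. The domain is smooth and bounded, of dimension at least two, and errors are assumed smooth in the spectral scale. For $k\ge1$ and real $\sigma\in[0,k-1]$, we prove that $\sigma$ additional derivatives suffice for every smooth divergence-free tangent drift if and only if
$$\alpha\ge\frac{2(k-\sigma)-1}{2k+1}.$$
Thus one derivative can be saved exactly when $\alpha\ge1/(2k+1)$, and all $k$ exactly when $\alpha\ge(2k-1)/(2k+1)$. Below each threshold we construct networks whose residuals tend to zero while their errors tend to infinity. For $0<\alpha<1/(2k+1)$ we also give upper and lower bounds for the best non-integer loss, which do not match.

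## 1. Introduction

Advection-diffusion equations with a fractional Laplacian describe a quantity that is carried by a flow and spreads by long jumps [13]. When the order $\alpha$ of the diffusion is below one, transport is the term of highest order. A time derivative of the solution may then cost more spatial regularity than diffusion supplies.

PINNs [17] approximate solutions by minimizing residuals. Their analysis rests on stability estimates that turn a small residual into a small error [14, 19], and the norms in these estimates dictate which derivatives the training objective must contain. For the spectral Dirichlet fractional Laplacian, Abdo, Chai, Hu and Yang [1, Theorem 4.1] control $k$ time derivatives and $\ell$ space derivatives of the error by $k$ time derivatives and $\ell+k$ space derivatives of the residuals. Their loss of $k$ derivatives is the same for every $\alpha\in[0,2]$.

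Other work suggests that diffusion should reduce this loss. In the whole space, solutions gain $\alpha$ spatial derivatives even when $\alpha<1$ [5, 10]; see also [18]. Applying such a gain to each time derivative in turn leads to a loss of $k(1-\alpha)-\alpha$. The recent space-time theory of Choi et al. [6] includes a drift only when $\alpha>1$. On bounded domains, commutator and quadratic-form estimates for the drift appear in [2, 7]. We know of no earlier lower bound for the loss.

We show that the loss is at least
$$k(1-\alpha)-\frac{1+\alpha}{2}\tag{1.1}$$
for some drift whenever this number is positive (Theorem 3.2). If $\alpha\ge1/(2k+1)$, its positive part suffices for every smooth divergence-free tangent drift, under the smoothness hypothesis of Section 1.2 (Theorem 4.4). The exponent (1.1) lies below the one obtained by iteration, by $(1-\alpha)/2$. These results decide every loss $\sigma\in[0,k-1]$, including all smaller nonnegative integer losses in the scale of [1] (Theorem 4.5).

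The lower bound comes from a thin source that varies slowly in time. The flow carries its output into an accelerating shear, which raises the time frequency before diffusion acts. The examples use the phases $tx_1^m$, which are standard models for degenerate oscillatory integral operators [9, 15].

The upper bound uses the fact that an accelerating flow stays in resonance with a slow source only briefly. This mechanism is related to velocity averaging [3, 8] and to positive commutator estimates [11]. To reach the boundary we use conormal Sobolev spaces [12] and operator classes defined by commutators, in the spirit of [4].

### 1.1. Dirichlet fractional Laplacian

Throughout, $\Omega\subset\mathbb R^d$ is a bounded smooth domain, $d\ge2$, and $T>0$. Let $(\lambda_j,w_j)$ be the orthonormal Dirichlet eigenpairs of $-\Delta$. We write $\Lambda=\Lambda_D$ and
$$\Lambda^sh=\sum_j\lambda_j^{s/2}(h,w_j)w_j,\qquad \mathcal D^\infty=\bigcap_s\mathcal D(\Lambda^s).$$
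For $s\ge0$, $\mathcal D(\Lambda^s)$ embeds in $H^s(\Omega)$. The regularizer of [1] is
$$J_\epsilon=\frac{-1}{\ln\epsilon}\int_\epsilon^{1/\epsilon}e^{t\Delta_D}\frac{dt}{t},\qquad 0<\epsilon<1 .$$
It multiplies each $w_j$ by a positive number and is bounded from $L^2$ to every $\mathcal D(\Lambda^s)$.

### 1.2. Residuals and errors

A drift $u\in C^\infty([0,T]\times\overline\Omega;\mathbb R^d)$ is *admissible* if it is divergence-free and tangent to $\partial\Omega$. For $\alpha\in[0,2]$, put
$$\mathcal L=\partial_t+u\cdot\nabla+\Lambda^\alpha,\qquad \mathcal X=C^\infty([0,T];\mathcal D^\infty).$$
Let $\psi\in\mathcal X$ solve $\mathcal L\psi=f$. This is the regularity with which [1] works, and we take it as a hypothesis. Appendix A verifies it for spectrally smooth data when $u$ vanishes near $\partial\Omega$, as it does in our examples.

For a smooth network $\psi_\theta$, the error $e=\psi-J_\epsilon\psi_\theta$ lies in $\mathcal X$, and the PDE residual is $-\mathcal Le$. Let $\mathcal N_n=(-\Delta)^{n/2}$ for even $n$ and $\mathcal N_n=\nabla(-\Delta)^{(n-1)/2}$ for odd $n$. Fix integers $\ell\ge0$ and $k\ge1$. For $s=n+\vartheta\ge0$ with $n$ an integer and $0\le\vartheta<1$, define
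$$\mathcal E[\ell,k;e]^2=\sum_{j=0}^k\int_0^T\|\Lambda^\ell\partial_t^je\|_{L^2}^2\,dt,$$
$$\mathcal E_G^i[s,k;e]^2=\sum_{j=0}^k\int_0^T\|\mathcal N_n\partial_t^j\mathcal Le\|_{H^\vartheta}^2\,dt,\qquad \mathcal E_G^t[s,k;e]^2=\sum_{j=0}^k\|\Lambda^s\partial_t^je(0)\|_{L^2}^2 .$$
For integer $s$, the first two quantities are those of [1]. The initial residual in [1] uses the unmollified network and omits $j=0$. We use instead the initial quantity that enters Gronwall's inequality. Our lower bound holds for both versions.

The estimate with loss $\sigma$ is
$$\mathcal E[\ell,k;e]\le C[u]\Big(\mathcal E_G^i[\ell+\sigma,k;e]+\mathcal E_G^t[\ell+k,k;e]\Big)\quad\text{for all }e\in\mathcal X.\tag{1.2}$$
In this notation, [1, Theorem 4.1] is the case $\sigma=k$. Our constants may depend on $\Omega$, $T$, $\alpha$, the indices and finitely many derivatives of $u$. We do not track how many.

### 1.3. Organization of the paper

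Section 2 develops commutator and maximal regularity estimates. Section 3 constructs the examples. Section 4 proves the upper bound and the characterization of (1.2). Section 5 describes the range left undecided, and Appendix A supplies smooth solutions.

## 2. Properties of Tangential Commutators

Transport need not preserve the domains of high powers of $\Lambda$. We therefore measure regularity with vector fields tangent to the boundary.

By Seeley reflection in $t$ and a cutoff, extend $u$ to an admissible drift on $\mathbb R\times\overline\Omega$ with compact support in time. Set
$$L=u\cdot\nabla,\qquad Z=\partial_t+L,\qquad Y=[\partial_t,Z]=\partial_tu\cdot\nabla .$$
Let $\mathcal V$ consist of the operators $w\cdot\nabla+w_0$ with $w$ tangent to $\partial\Omega$ and with coefficients smooth and bounded, together with all derivatives, on $\mathbb R\times\overline\Omega$. This class is closed under commutators, formal adjoints and time differentiation. Integration by parts with its elements produces no boundary terms.

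Fix time-independent fields $X_1,\dots,X_N$ that generate the tangent fields over $C^\infty(\overline\Omega)$. Let $B\ge1$ be the self-adjoint operator defined by the form $\|Bf\|^2=\|f\|^2+\sum_i\|X_if\|^2$ on its maximal domain. Let $\mathcal H^r$, $r\in\mathbb R$, be the Hilbert scale with norms $\|B^rf\|_{L^2}$.

For integers $n\ge0$, $\mathcal H^n$ is the usual conormal space of functions with $X_{i_1}\cdots X_{i_j}f\in L^2$ for $j\le n$, and $C_c^\infty(\Omega)$ is dense in it. To recall why, use $z=\log\operatorname{dist}(x,\partial\Omega)$ as normal coordinate. Cutoffs $\chi(\varepsilon z)$ give the density. The operator $B^2=1+\sum X_i^*X_i$ becomes uniformly elliptic with all derivatives of its coefficients bounded, and the density of $dx$ is comparable to a constant on each unit cube. Summing interior elliptic estimates over these cubes identifies the domains.

By duality and interpolation, elements of $\mathcal V$ map $\mathcal H^{r+1}$ to $\mathcal H^r$ for every $r$, and $H^s(\Omega)\subset\mathcal H^s$ for $0\le s\le1$. The formula for $B^2$ then gives
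$$\|f\|_{\mathcal H^{r+1}}\simeq\|f\|_{\mathcal H^r}+\sum_i\|X_if\|_{\mathcal H^r}.\tag{2.1}$$

We write $\delta A=[W_1,[\dots,[W_j,A]]]$ for an iterated commutator with $W_i\in\mathcal V$, allowing $j=0$. A family $A=A(t)$ belongs to $\mathfrak A^q$ if every $\delta A$ is bounded from $\mathcal H^{r+q}$ to $\mathcal H^r$ for every $r$, smoothly in $t$ and with bounded time derivatives.

These classes are closed under adjoints, and $\mathfrak A^q\mathfrak A^{q'}\subset\mathfrak A^{q+q'}$. Commutation with $\partial_t$ or with an element of $\mathcal V$ preserves $\mathfrak A^q$. We have $\mathcal V\subset\mathfrak A^1$ and $B^{2n}\in\mathfrak A^{2n}$ for all $n\in\mathbb Z$. For negative $n$ this follows from $[W,B^{-2}]=-B^{-2}[W,B^2]B^{-2}$.

**Proposition 2.1.** *Let $0<\beta\le1$.*

*(a) $\Lambda^{-\beta}\in\mathfrak A^{-\beta}$.*

*(b) For $W\in\mathcal V$ we have $[W,\Lambda^{-\beta}]=K_W\Lambda^{-\beta}$, where $K_W\in\mathfrak A^0$ depends linearly on $W$.*

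*(c) If $Q$ is a spatial differential operator of order at most $n$, with coefficients smooth and bounded together with all derivatives on $\mathbb R\times\overline\Omega$, then $Q\Lambda^{-n}\in\mathfrak A^0$.*

The use of resolvents below is close to [2, Proposition 3.1].

*Proof.* Commutators are first understood as maps from $C_c^\infty(\Omega)$ to distributions. Suppose that all $\delta A$ and their adjoints map $L^2$ boundedly to $\mathcal H^q$, with $q\ge0$. By the Leibniz rule and (2.1) they map $\mathcal H^n$ to $\mathcal H^{n+q}$ for integers $n\ge0$. Duality and interpolation extend this to all real indices. The operators below depend multilinearly and boundedly on the coefficients of the fields, so smoothness in $t$ is automatic. Hence such bounds imply $A\in\mathfrak A^{-q}$.

**Step 1. Resolvents.** Let $R_\nu=(\nu+\Lambda^2)^{-1}$, $\nu\ge0$. If $f\in C^\infty(\overline\Omega)$, then $WR_\nu f$ vanishes on $\partial\Omega$, and so
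$$[W,R_\nu]f=R_\nu[W,\Delta]R_\nu f .$$
Thus a commutator $\delta R_\nu$ of positive length is a finite sum of terms
$$R_\nu M_\nu R_\nu,\qquad M_\nu=Q_1R_\nu Q_2\cdots R_\nu Q_j,\tag{2.2}$$
where the $Q_i$ are differential operators of order at most two.

Uniformly in $\nu$, $M_\nu$ maps $\mathcal D(\Lambda^2)$ to $L^2$ and $H_0^1$ to $H^{-1}$. By interpolation it maps $\mathcal D(\Lambda^{3/2})$ to $\mathcal D(\Lambda^{-1/2})$. Since $\Lambda^{-\beta}=c_\beta\int_0^\infty\nu^{-\beta/2}R_\nu\,d\nu$, for $f,\varphi\in C^\infty(\overline\Omega)$ we obtain
$$|((\delta\Lambda^{-\beta})f,\varphi)|^2\lesssim\int_0^\infty\nu^{-\frac12}\|\Lambda^{\frac32}R_\nu f\|^2d\nu\int_0^\infty\nu^{\frac12-\beta}\|\Lambda^{\frac12}R_\nu\varphi\|^2d\nu=C\|f\|^2\|\Lambda^{-\beta}\varphi\|^2 .$$
The equality follows by expanding in eigenfunctions. Therefore $\delta\Lambda^{-\beta}=\Lambda^{-\beta}A_\delta$ with $A_\delta$ bounded on $L^2$. The adjoint of $\delta\Lambda^{-\beta}$ is, up to sign, another such commutator. Since $\mathcal D(\Lambda^\beta)\subset\mathcal H^\beta$, this proves (a).

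**Step 2. Proof of (b).** Write $[W,\Lambda^{-\beta}]=\Lambda^{-\beta}A_W$ and $[W,\delta\Lambda^{-\beta}]=\Lambda^{-\beta}A_{W\delta}$. Commuting $W$ with $\Lambda^{-\beta}A_\delta$ gives
$$[W,A_\delta]=A_{W\delta}-A_WA_\delta .$$
More precisely, this identity holds weakly when applied to $f\in C_c^\infty$ and tested against an eigenfunction. It extends to test functions in $H_0^1$ by density.

By induction, all iterated commutators of $A_\delta$ are bounded on $L^2$, so $A_\delta\in\mathfrak A^0$. Taking adjoints gives (b), with $K_W=-(A_{W^*})^*$.

**Step 3. Proof of (c).** By (2.2) and elliptic regularity, $\delta R_0$ maps $H^j(\Omega)$ to $H^{j+2}(\Omega)$ for $j\ge0$. By Step 1, $\delta\Lambda^{-1}$ maps $L^2$ to $H_0^1$. Write $\Lambda^{-n}$ as $R_0^{n/2}$ or $R_0^{(n-1)/2}\Lambda^{-1}$. It follows that $\delta\Lambda^{-n}$ maps $L^2$ to $H^n(\Omega)$. Each $\delta Q$ has order at most $n$, so the Leibniz rule proves (c). ∎

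On a time interval $I$, let $\|\cdot\|_r$ be the norm of $L^2(I;\mathcal H^r)$, and let $\mathcal S(I)=\bigcap_{j,r}H^j(I;\mathcal H^r)$. We state maximal regularity for the equation multiplied by $\Gamma=\Lambda^{-\alpha}$. In this form it needs no boundary condition.

**Proposition 2.2.** *Let $0<\alpha\le1$, $K\in\mathfrak A^0$ and $I=(-\infty,T]$. There is $\gamma>0$ such that*
$$P=1+\Gamma(Z+K+\gamma)$$
*satisfies $\|w\|_0\le2\|Pw\|_0$ and $\|w\|_r\le C_r\|Pw\|_r$ for all $w\in\mathcal S(I)$ and $r\in\mathbb R$. The number $\gamma$ depends only on $\Omega$, $\alpha$ and bounds for the $L^2$ operator norms of $K$ and $K_L$, where $[L,\Gamma]=K_L\Gamma$.*

*Proof.* **Case 1. $r=0$.** Since $L$ is skew-symmetric, $2(\Gamma Lw,w)=-(K_L\Gamma w,w)$. Also $(\Gamma\partial_tw,w)=\frac12\|\Gamma^{1/2}w(T)\|_{L^2}^2\ge0$. Hence
$$(Pw,w)\ge\|w\|_0^2+\gamma\|\Gamma^{1/2}w\|_0^2-C\|\Gamma^{1/2}w\|_0\|w\|_0\ge\tfrac12\|w\|_0^2$$
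for large $\gamma$.

For the other cases, note that $\Gamma M=(M+M')\Gamma$ implies
$$PM=(M+M')P-M'+\Gamma[Z+K,M].\tag{2.3}$$
By Proposition 2.1(b), this applies with $M'\in\mathfrak A^0$ if $M\in\mathcal V$, and with $M'\in\mathfrak A^{2j-1}$ if $M=B^{2j}$, $j\ge1$. It applies with $M'=0$ if $M=\partial_t$.

**Case 2. $r<0$.** Choose an integer $n>|r|/2$ and put $M=(1+\nu^{-2}B^2)^n$. Then $\|M^{-1}f\|_0\le\nu^s\|f\|_{-s}$ for $0\le s\le2n$. Expand $M$ by the binomial theorem and use $\Gamma[Z+K,B^{2j}]\in\mathfrak A^{2j-\alpha}$. This gives the $L^2$ operator bounds
$$\|M^{-1}M'\|\lesssim\nu^{-1},\qquad\|M^{-1}\Gamma[Z+K,M]\|\lesssim\nu^{-\alpha}.$$
By (2.3) and Case 1, $\|v\|_0\le4\|M^{-1}PMv\|_0$ for all $\nu$ above some $\nu_0$. Take $v=M^{-1}w$, square, and integrate in $\nu$. The claim follows from the spectral equivalence
$$\int_{\nu_0}^\infty\nu^{2r}\|M^{-1}f\|_0^2\,\frac{d\nu}{\nu}\simeq\|f\|_r^2 .$$

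**Case 3. $r>0$.** By induction, assume the estimate for $r-1$. Apply it to $w$ and to each $X_iw$. By (2.1) and (2.3),
$$\|w\|_r\lesssim\|Pw\|_r+\|w\|_{r-\alpha}.$$
The last term is at most $\varepsilon\|w\|_r+C_\varepsilon\|w\|_{r-1}$, which completes the induction. ∎

## 3. Total Error Lower Bounds

In this section we construct errors that are much larger than their residuals, and then realize them by networks. For integers $m\ge1$, define
$$\sigma_m=k(1-m\alpha)-\frac1{2m}-\frac\alpha2 .$$
The exponent (1.1) is $\sigma_1$.

**Proposition 3.1.** *Let $0\le\alpha<1/m$. There is an admissible drift, affine in $t$ and compactly supported in $\Omega$, with the following property. For all large $\lambda$ there is a complex-valued $e_\lambda\in\mathcal X$, vanishing near $t=0$, such that*
$$\|\mathcal Le_\lambda\|_{H^k(0,T;H^s)}\lesssim\lambda^{s+\frac1{2m}}\quad(s\ge0),\qquad \mathcal E[\ell,k;e_\lambda]\gtrsim\lambda^{\ell+k(1-m\alpha)-\frac\alpha2}.$$

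*Proof.* Unmarked norms and inner products are those of $L^2((0,T)\times\Omega)$.

**Step 1. The drift and the source.** Assume $0\in\Omega$, and take $\rho\in C_c^\infty(\Omega)$ equal to one near $0$. For $\eta\in(0,1]$, to be fixed in Step 3, set
$$\phi=\rho(x)\Big(x_2-\eta\frac{x_1^{m+1}}{m+1}-\eta tx_1^m\Big),\qquad u=(\partial_2\phi,-\partial_1\phi,0,\dots,0).$$
Near $x=0$ we have $Z=\partial_t+\partial_1+\eta(x_1^m+mtx_1^{m-1})\partial_2$. This field annihilates $t-x_1$, the coordinates $x_3,\dots,x_d$, and
$$\Theta=x_2-\eta tx_1^m .$$

Take a nonzero real $\chi_0\in C_c^\infty((T-2c,T-c)\times(-c,c)^{d-1})$ and put $\chi=\chi_0(t-x_1,\Theta,x_3,\dots,x_d)$. On the set $\{t\le T,\ x_1\ge0,\ \chi\ne0\}$ we have $t>T-2c$ and $|x|\le Cc$. Fix $c<T/4$, independently of $\eta$, so small that $\rho=1$ near this set.

Let $\Psi$ be smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. Put $\mu=\lambda^\alpha$ and $\tau=\lambda^{-1/m}$, so that $\mu\tau\to0$. Define
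$$v=e^{i\lambda\Theta}\chi\,e^{-\mu x_1}\Psi(x_1/\tau),\qquad R=(Z+\mu)v=\tau^{-1}e^{i\lambda\Theta}\chi\,e^{-\mu x_1}\Psi'(x_1/\tau).$$
On the support of $R$ we have $0\le x_1\le\tau$, so $|\lambda\partial_t\Theta|\le1$. Time derivatives of $R$ therefore cost a constant, and spatial derivatives cost at most $C\lambda$. For integer $s$, and then for all $s\ge0$ by interpolation,
$$\|R\|_{H^k(0,T;H^s)}\lesssim\lambda^s\tau^{-1/2}.$$
Let $e=e_\lambda\in\mathcal X$ solve $\mathcal Le=R$ with $e(0)=0$ (Theorem A.1). It vanishes for $t\le T-2c$ and satisfies the first assertion.

**Step 2. Comparison of $e$ with $v$.** If $\alpha=0$, then $e=v$. Otherwise $\mathcal L(e-v)=(\mu-\Lambda^\alpha)v$. Apply Proposition 2.2, with $r=0$ and $K=0$, to $\exp(-\gamma t)(e-v)$. Using $|y^{\alpha/2}-1|\le|y-1|$ for $y>0$, we get
$$\|e-v\|\le C\|(\lambda^\alpha\Lambda^{-\alpha}-1)v\|\le C\|\Lambda^{-2}(\lambda^2+\Delta)v\|.$$
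The constant is independent of $\eta$, because $K_L$ is affine in $\eta$.

Write $v=e^{i\lambda x_2}a$. Then $(\lambda^2+\Delta)v=e^{i\lambda x_2}b$ with $b=2i\lambda\partial_2a+\Delta a$. For $j\le2$, direct differentiation gives
$$|\partial_2^jb|\le C(\eta^2\lambda^2+\lambda\mu)e^{-\mu x_1}\quad(x_1\ge\tau),\qquad|\partial_2^jb|\le C\lambda^2\quad(0\le x_1\le\tau).$$
Pair $e^{i\lambda x_2}b$ with an element of $\mathcal D(\Lambda^2)\subset H^2$ and integrate by parts twice in $x_2$. This yields
$$\|e-v\|\le C\lambda^{-2}\sum_{j\le2}\|\partial_2^jb\|\le C\big(\eta^2+\mu/\lambda+(\mu\tau)^{1/2}\big)\mu^{-1/2},\tag{3.1}$$
again with $C$ independent of $\eta$.

**Step 3. Oscillation in time.** Let
$$\zeta=e^{i\lambda\Theta}\chi\,\mathbf 1_{\{c/2\le\mu x_1\le c\}}.$$
For fixed $x_1$, this function is smooth and compactly supported in $t\in(0,T)$ and in the other space variables. The map $(t,x_2)\mapsto(t-x_1,\Theta)$ has Jacobian one. For large $\lambda$ it follows that
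$$(v,\zeta)=c_1\mu^{-1},\qquad\|\zeta\|=c_2\mu^{-1/2},$$
with $c_1,c_2>0$ independent of $\eta$ and $\lambda$. By (3.1), we can fix $\eta$ so small that $|(e,\zeta)|\ge c_1/(2\mu)$ for all large $\lambda$.

On the support of $\zeta$ we have $x_1\simeq\mu^{-1}$ and
$$e^{i\lambda\Theta}=(-i\eta\lambda x_1^m)^{-k}(i\lambda)^{-\ell}\,\partial_t^k\partial_2^\ell e^{i\lambda\Theta}.$$
Integrating by parts in $t$ and $x_2$ gives
$$\mu^{-1}\lesssim|(e,\zeta)|\lesssim(\lambda\mu^{-m})^{-k}\lambda^{-\ell}\mu^{-1/2}\,\mathcal E[\ell,k;e].$$
This is the second assertion. ∎

**Theorem 3.2.** *Suppose $0\le\sigma<\sigma_m$ for some $m\ge1$. Then (1.2) fails for an admissible drift that is affine in time and compactly supported in $\Omega$.*

*Moreover, take $\psi=f=0$ and any $\epsilon\in(0,1)$. There are one-hidden-layer $\tanh$ networks $\psi_{\theta_N}$ whose errors $e_N=-J_\epsilon\psi_{\theta_N}$ satisfy*
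$$\mathcal E[\ell,k;e_N]\to\infty,\qquad\|\mathcal Le_N\|_{H^k(0,T;H^{\ell+\sigma})}\to0,\qquad\mathcal E_G^t[s,k;e_N]\to0\ \text{ for every }s .$$
*The unmollified initial and boundary residuals of [1] also tend to zero, with all their derivatives.*

*Proof.* Since $\sigma_m>0$, we have $m\alpha<1$. By Proposition 3.1,
$$\mathcal E[\ell,k;e_\lambda]\gtrsim\lambda^{\sigma_m-\sigma}\|\mathcal Le_\lambda\|_{H^k(0,T;H^{\ell+\sigma})}.$$
Given $N$, take $\lambda$ large, pass to the real or imaginary part, and rescale. We obtain a real $e\in\mathcal X$, zero near $t=0$, with $\mathcal E[\ell,k;e]>N$ and residual norm less than $1/N$. These strict inequalities persist when $e$ is replaced by its projection onto sufficiently many eigenfunctions.

After this replacement, $\varphi=-J_\epsilon^{-1}e$ is well defined and smooth on $[0,T]\times\overline\Omega$. It vanishes near $t=0$ and on $\partial\Omega$, and it extends smoothly to $\mathbb R^{d+1}$.

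One-hidden-layer networks with a smooth nonpolynomial activation approximate smooth functions in $C^n$ on compact sets, for every $n$ [16, Theorem 4.1]. If $\psi_\theta\to\varphi$ in $C^n$, then $-J_\epsilon\psi_\theta\to e$ in $C^n([0,T];\mathcal D(\Lambda^s))$ for every $s$. Take $n=N+k+1$. A sufficiently close network retains both inequalities and has initial and boundary errors below $1/N$ up to order $N$. ∎

## 4. Total Error Estimates

We now prove the upper bound. The acceleration field $Y$ is given its own weight, because its derivatives can be estimated better than general tangential derivatives.

In the next three propositions, $0<\alpha<1$ and
$$\kappa=\min\Big\{\alpha,\frac{1-\alpha}{2k}\Big\},\qquad p_0=1-\alpha-\kappa,\qquad p_1=1-\kappa .$$
These numbers satisfy
$$p_0>0,\qquad p_1=p_0+\alpha,\qquad p_1+\alpha\ge1,\qquad p_0+p_1\ge1.\tag{4.1}$$
A *word* $D$ is a product, possibly empty, of the letters $\partial_t$ and $Y$. Let $|D|$ be its length. Let $p(D)$ be its weight, where $\partial_t$ counts $p_0$ and $Y$ counts $p_1$. Define
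$$\|w\|_{n,r}=\sum_{|D|\le n}\|Dw\|_{r-p(D)}.$$
The weights are positive, so the Leibniz rule gives
$$\|Aw\|_{n,r}\lesssim\|w\|_{n,r+q}\qquad(A\in\mathfrak A^q).\tag{4.2}$$

**Proposition 4.1.** *In the setting of Proposition 2.2, $\|w\|_{n,r}\lesssim\|Pw\|_{n,r}$ for all $n\ge0$ and $r\in\mathbb R$.*

*Proof.* The case $n=0$ is Proposition 2.2. Assume the estimate for $n$, and let $D$ be a letter of weight $p$. By (2.3) and (4.2),
$$\|Dw\|_{n,r-p}\lesssim\|PDw\|_{n,r-p}\lesssim\|Pw\|_{n+1,r}+\|w\|_{n,r}+\|[Z,D]w\|_{n,r-p-\alpha}.$$
The middle term is controlled by the induction hypothesis.

If $D=Y$, then $[Z,Y]\in\mathcal V$. The last term is then at most $C\|w\|_{n,r}$, since $p_1+\alpha\ge1$.

If $D=\partial_t$, the last term equals $\|Yw\|_{n,r-p_1}$, which has just been estimated. ∎

Next we work on $I=\mathbb R$. The flow of $Z$ preserves $\mathbb R\times\Omega$, its measure and its foliation by time slices. Thus $U_s=e^{-sZ}$ is a unitary group. Since $u$ has compact support in time, all derivatives of the flow are bounded uniformly in $s$.

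Consequently, conjugation by $U_s$ preserves bounded subsets of $\mathcal V$, uniformly in $s$. Also $U_s$ is uniformly bounded on $\mathcal S(\mathbb R)$ and, by duality and interpolation, in each norm $\|\cdot\|_r$. These two bounds pass to
$$G=G_\lambda=\mu(\mu+Z)^{-1}=\mu\int_0^\infty e^{-\mu s}U_s\,ds,\qquad\mu=\lambda^\alpha,\quad\lambda\ge1 .$$

For $F\in\mathcal S(\mathbb R)$ depending on $\lambda$, we write

- $F\in\mathcal B_n$ if $\|\partial_t^jF\|_r\le C_r\lambda^r$ for all $j\le n$ and $r\in\mathbb R$;
- $F\in\mathcal C_n$ if $\|F\|_{n,r}\le C_r\lambda^r$ for all $r\in\mathbb R$.

Constants in a conclusion may depend on the constants in the hypothesis, but not otherwise on $F$ or $\lambda$. If $A\in\mathfrak A^q$, then $\lambda^{-q}A$ preserves both classes.

The following averaging estimate is the source of the gain.

**Proposition 4.2.** *If $F\in\mathcal B_1$ is real and $b\ge1$ is an integer, then*
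$$\|GY^bF\|_0^2\lesssim\lambda^{2b}\Big(\frac\mu\lambda+\mu^{-2b}\Big).$$

*Proof.* Since $Z$ is skew-symmetric, $\|GH\|_0^2=(GH,H)$ for real $H$. Hence
$$\|GY^bF\|_0^2=\frac\mu2\int_{\mathbb R}e^{-\mu|s|}c(s)\,ds,\qquad c(s)=(U_sY^bF,Y^bF).\tag{4.3}$$

Put $Y_s=U_sYU_{-s}$ and $V_s=s^{-1}\int_0^sY_{s'}\,ds'$. These are skew-symmetric elements of $\mathcal V$. Since $\frac{d}{ds}(U_s\partial_tU_{-s})=Y_s$, we have $U_s\partial_t-\partial_tU_s=sV_sU_s$. Therefore, for $H\in\mathcal S(\mathbb R)$,
$$s(U_sF,V_sH)=-(U_s\partial_tF,H)-(U_sF,\partial_tH).\tag{4.4}$$

The family $\frac{d}{ds}Y_s=U_s[Y,Z]U_{-s}$ is bounded in $\mathcal V$. Thus $Y=V_s+sW_s$ and $Y_s=V_s+sW_s'$, with $V_s,W_s,W_s'$ bounded in $\mathcal V$.

Insert these expressions in $Y_s^bY^b$ and expand. Write the term $V_s^{2b}$ as $V_s(Y-sW_s)^{2b-1}$. In every other term containing $V_s$, commute one copy of $V_s$ to the far left. The result is
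$$Y_s^bY^b=V_sY^{2b-1}+sV_sA_1+s^{2b}A_2+A_3 .$$
Here $A_2$ is a product of $2b$ bounded elements of $\mathcal V$. The operators $A_1$ and $A_3$ are sums of products of $2b-1$ such elements, with coefficients $O((1+|s|)^{2b})$.

Now $c(s)=(-1)^b(U_sF,Y_s^bY^bF)$. Apply (4.4) to the first two terms of the expansion. With $H=Y^{2b-1}F$, we obtain
$$(-1)^{b+1}c(s)=\frac{(U_s\partial_tF,H)+(U_sF,\partial_tH)}{s}+O\big((1+|s|)^{2b}\lambda^{2b-1}+s^{2b}\lambda^{2b}\big).\tag{4.5}$$
The function $H$ is independent of $s$, and $\|H\|_0+\|\partial_tH\|_0\lesssim\lambda^{2b-1}$.

By the spectral theorem and the second mean value theorem,
$$\Big\|\int_{|s|>\varepsilon}e^{-\mu|s|}U_s\frac{ds}s\Big\|\le2\sup_{\xi\in\mathbb R}\Big|\int_\varepsilon^\infty e^{-\mu s}\frac{\sin(s\xi)}s\,ds\Big|\le C,$$
uniformly in $\varepsilon$ and $\mu$. Insert (4.5) in (4.3) on $|s|>\varepsilon$ and let $\varepsilon\to0$. The quotient contributes $O(\mu\lambda^{2b-1})$. The remainder contributes $O(\lambda^{2b-1}+\mu^{-2b}\lambda^{2b})$. ∎

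**Proposition 4.3.** *Every real $F\in\mathcal S(\mathbb R)$ can be written as $F=Zh+h'$ with $h,h'\in\mathcal S(\mathbb R)$ and*
$$\|h\|_{k,r+\alpha}+\|h'\|_{k,r}\le C_r\sum_{j\le k}\|\partial_t^jF\|_r\qquad(r\in\mathbb R).$$

*Proof.* Write $\hat D=\lambda^{-p(D)}D$, and in particular $\hat\partial=\lambda^{-p_0}\partial_t$ and $\hat Y=\lambda^{-p_1}Y$. Then $H\in\mathcal C_n$ exactly when $\hat DH\in\mathcal C_0$ for all $|D|\le n$. The first three steps prove that
$$F\in\mathcal B_k\quad\Longrightarrow\quad GF\in\mathcal C_k.\tag{4.6}$$

**Step 1. Powers of $Y$.** Let $F\in\mathcal B_1$ and $1\le b\le k$. By Proposition 4.2 and the choice of $\kappa$,
$$\|G\hat Y^bF\|_0^2\lesssim\lambda^{2b\kappa}(\lambda^{\alpha-1}+\lambda^{-2b\alpha})\lesssim1 .$$
For $b=0$, the bound $\|GF\|_0\lesssim1$ is immediate.

To pass to other indices, we use the identities
$$AG=GA-\mu^{-1}G[A,Z]G,\qquad AY^b=\sum_{j=0}^b\binom bjY^{b-j}A_{(j)},\tag{4.7}$$
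where $A_{(0)}=A$ and $A_{(j+1)}=[A_{(j)},Y]$. The first identity with $A=B^{-2n}$, $n\in\mathbb Z$, applied to $B^{2n}H$, gives $\|GH\|_{2n}\lesssim\|GB^{2n}H\|_0$. In the second, take $A=B^{2n}$, so that $\lambda^{-2n}A_{(j)}F\in\mathcal B_1$. Together they give $\|G\hat Y^bF\|_{2n}\lesssim\lambda^{2n}$. By interpolation, $G\hat Y^bF\in\mathcal C_0$.

**Step 2. General words.** Let $F\in\mathcal B_k$ and $|D|=n\le k$. We claim that
$$\hat DF=\sum_{b=0}^n\hat Y^bF_b,\qquad F_b\in\mathcal B_{k-n+b}.$$
Applying $\hat Y$ clearly carries this form from $n$ to $n+1$.

To apply $\hat\partial$, use the second identity in (4.7) with $A=\partial_t$. The term $j=0$ uses one time derivative of $F_b$. For $j\ge1$ we have $A_{(j)}\in\mathcal V$, and $\lambda^{-p_0-jp_1}A_{(j)}$ preserves every class $\mathcal B_q$, because $p_0+p_1\ge1$. The claim follows by induction.

Since $F_b\in\mathcal B_1$ for $b\ge1$, and $F_0\in\mathcal B_0=\mathcal C_0$, Step 1 gives $G\hat DF\in\mathcal C_0$.

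**Step 3. Moving words through $G$.** We prove by induction on $n$ that if $G\hat DH\in\mathcal C_0$ for all $|D|\le n$, then $GH\in\mathcal C_n$. The case $n=0$ is trivial. Since $G$ preserves $\mathcal C_0$, the statement for $n$ also shows that $G$ preserves $\mathcal C_n$.

Suppose $H$ satisfies the hypothesis for $n+1$. Then $GH$, $G\hat YH$ and $G\hat\partial H$ lie in $\mathcal C_n$. By (4.7) and (4.1),
$$\hat YGH=G\hat YH-G\big(\lambda^{-p_1-\alpha}[Y,Z]\big)GH,\qquad\hat\partial GH=G\hat\partial H-G\hat YGH .$$
The first formula gives $\hat YGH\in\mathcal C_n$, since $p_1+\alpha\ge1$. The second then gives $\hat\partial GH\in\mathcal C_n$. Hence $GH\in\mathcal C_{n+1}$. With Step 2, this proves (4.6).

**Step 4. Summation.** Now let $F$ be arbitrary. For $\lambda\in\{1,2,4,\dots\}$, put
$$F_\lambda=\mathbf 1_{[\lambda,2\lambda)}(B)F,\qquad N_\lambda=\sum_{j\le k}\|\partial_t^jF_\lambda\|_0 .$$
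Then $F_\lambda/N_\lambda\in\mathcal B_k$ whenever $N_\lambda\ne0$. Define
$$h=\sum_\lambda\lambda^{-\alpha}G_\lambda F_\lambda,\qquad h'=\sum_\lambda G_\lambda F_\lambda .$$
Both series converge in $\mathcal S(\mathbb R)$, and $Zh+h'=F$.

By (4.6), $\|G_\lambda F_\lambda\|_{k,s}\le C_s\lambda^sN_\lambda$ for every $s$. Use this with $s=r\pm1$. For $|D|\le k$ and $\lambda\le\lambda'$, the inner product associated with $\|\cdot\|_{r-p(D)}$ satisfies
$$|(DG_\lambda F_\lambda,DG_{\lambda'}F_{\lambda'})_{r-p(D)}|\lesssim\frac\lambda{\lambda'}(\lambda^rN_\lambda)(\lambda'^rN_{\lambda'}).$$
Summing gives $\|h'\|_{k,r}^2\lesssim\sum_\lambda\lambda^{2r}N_\lambda^2\lesssim\sum_{j\le k}\|\partial_t^jF\|_r^2$. The same argument with $s=r+\alpha\pm1$ bounds $h$. ∎

**Theorem 4.4.** *Let $0<\alpha\le2$, let $u$ be admissible, and suppose*
$$\sigma\ge\max\Big\{0,\ k(1-\alpha)-\frac{1+\alpha}2,\ k-(2k+1)\alpha\Big\}.$$
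*Then every $e\in\mathcal X$ satisfies*
$$\mathcal E[\ell,k;e]\le C[u]\Big(\mathcal E_G^i[\ell+\sigma,k;e]+\mathcal E_G^t[\ell+\sigma+1,k;e]\Big).$$
*In particular, the constant is independent of the network and of $\epsilon$.*

*Proof.* We may assume $e$ is real. Write $\ell+\sigma=n+\vartheta$, with $n\ge\ell$ an integer and $0\le\vartheta<1$.

We cannot in general apply $\Lambda^n$ to $\mathcal Le$. We use instead
$$S=(-\Delta)^{n/2}\quad(n\text{ even}),\qquad S=\sum_{j=1}^d(\partial_j\Lambda^{-1})^*\partial_j(-\Delta)^{(n-1)/2}\quad(n\text{ odd}).$$
This operator is defined on $C^\infty(\overline\Omega)$. It equals $\Lambda^n$ on $\mathcal D^\infty$, because $(\nabla v,\nabla\Lambda^{-1}\varphi)=(\Lambda v,\varphi)$ for $v\in H_0^1$.

By Proposition 2.1(c), $S=\sum A_jQ_j$, with $A_j\in\mathfrak A^0$ and differential operators $Q_j$ of order $n$. Hence $\|Sv\|_{\mathcal H^\vartheta}\lesssim\|\mathcal N_nv\|_{H^\vartheta}$. By the same proposition,
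$$K=[S,L]\Lambda^{-n}=\sum_j\big([A_j,L]Q_j+A_j[Q_j,L]\big)\Lambda^{-n}\in\mathfrak A^0 .$$
Applying $S$ to $\mathcal Le$ gives
$$(Z+K+\Lambda^\alpha)\Lambda^ne=S\mathcal Le.\tag{4.8}$$

**Case 1. $\alpha\ge1$.** Put $g_j=\partial_t^j\Lambda^ne$. Differentiate (4.8) $j$ times and pair with $g_j$ in $L^2(\Omega)$. The term $(Lg_j,g_j)$ vanishes.

Each $W\in\mathcal V$ maps $H_0^1$ to $L^2$ and $L^2$ to $H^{-1}$. By interpolation, $|(Wv,v')|\lesssim\|\Lambda^{1/2}v\|\|\Lambda^{1/2}v'\|$. Using this for the other transport terms, and then Young's inequality, we find
$$\frac d{dt}\|g_j\|^2+\|\Lambda^{\alpha/2}g_j\|^2\lesssim\|\partial_t^jS\mathcal Le\|^2+\|g_j\|^2+\sum_{q<j}\|\Lambda^{\alpha/2}g_q\|^2 .$$
Gronwall's inequality and induction on $j$ give $\mathcal E[n,k;e]\lesssim\mathcal E_G^i[n,k;e]+\mathcal E_G^t[n,k;e]$. This implies the claim.

**Case 2. $0<\alpha<1$.** We first remove the initial data. Let $\tilde e=\sum_{j\le k}t^j\partial_t^je(0)/j!$. Since $\mathcal D(\Lambda^s)\subset H^s$,
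$$\mathcal E[\ell,k;\tilde e]+\mathcal E_G^i[\ell+\sigma,k;\tilde e]\lesssim\mathcal E_G^t[\ell+\sigma+1,k;e].$$
It therefore suffices to treat $e-\tilde e$, which is $O(t^{k+1})$. With $\Psi$ as in Section 3, the functions $\Psi(t/\varepsilon-1)(e-\tilde e)$ converge to $e-\tilde e$ in $H^{k+1}(0,T;\mathcal D(\Lambda^s))$ for every $s$. So we may assume that $e$ vanishes near $t=0$, and extend it by zero to $I=(-\infty,T]$.

Take $\gamma$ and $P$ from Proposition 2.2. Put $g=\exp(-\gamma t)\Lambda^ne$ and $F=\exp(-\gamma t)S\mathcal Le$. Both lie in $\mathcal S(I)$, and (4.8) reads $Pg=\Gamma F$. Extend $F$ to $\mathcal S(\mathbb R)$ by Seeley reflection at $t=T$, so that
$$\sum_{j\le k}\|\partial_t^jF\|_\vartheta\lesssim\mathcal E_G^i[\ell+\sigma,k;e].$$

Write $F=Zh+h'$ as in Proposition 4.3, and restrict to $I$. Then
$$P(g-h)=\Gamma h'-h-\Gamma(K+\gamma)h .$$
Since $\Gamma\in\mathfrak A^{-\alpha}$, Proposition 4.1 and (4.2) give
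$$\|g\|_{k,\vartheta+\alpha}\lesssim\|h\|_{k,\vartheta+\alpha}+\|h'\|_{k,\vartheta}\lesssim\mathcal E_G^i[\ell+\sigma,k;e].$$

The hypothesis on $\sigma$ gives $\sigma\ge kp_0-\alpha$. Hence $\ell-n=\vartheta-\sigma\le\vartheta+\alpha-jp_0$ for $j\le k$. By Proposition 2.1(a), $\Lambda^{\ell-n}\in\mathfrak A^{\ell-n}$, so
$$\|\Lambda^{\ell-n}\partial_t^jg\|_0\lesssim\|\partial_t^jg\|_{\ell-n}\le\|g\|_{k,\vartheta+\alpha}\qquad(j\le k).$$
Since $\Lambda^\ell e=\exp(\gamma t)\Lambda^{\ell-n}g$, the proof is complete. ∎

Combining the two bounds gives the main result.

**Theorem 4.5.** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded smooth domain, and let $T>0$ and $\alpha\in[0,2]$. Let $\ell\ge0$ and $k\ge1$ be integers, and let $\sigma\in[0,k-1]$ be real. Then (1.2) holds for every admissible drift if and only if*
$$\alpha\ge\frac{2(k-\sigma)-1}{2k+1}.$$

*Proof.* The inequality is equivalent to $\sigma\ge\sigma_1$. If it fails, Theorem 3.2 with $m=1$ gives a counterexample.

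If it holds, then $(2k+1)\alpha\ge1$, because $\sigma\le k-1$. Hence $k-(2k+1)\alpha\le\sigma_1\le\sigma$, and Theorem 4.4 applies. It implies (1.2), since $\ell+\sigma+1\le\ell+k$. ∎

## 5. Concluding Remarks

For spectrally smooth errors, the loss of $k$ derivatives in the PDE residual of [1] cannot be replaced by a smaller integer when $\alpha<1/(2k+1)$. The best nonnegative integer loss drops by one at each of the values
$$\alpha=\frac1{2k+1},\ \frac3{2k+1},\ \dots,\ \frac{2k-1}{2k+1}.$$
For instance, one time derivative is controlled without loss exactly when $\alpha\ge1/3$, and two exactly when $\alpha\ge3/5$. For every $\alpha<1$, the worst-case loss grows linearly in $k$.

The loss is caused by the time dependence of the drift. For steady $u$, the energy argument in Case 1 of Theorem 4.4 has no transport terms left to estimate, so there is no loss for any $\alpha$. Our examples place no bound on the size of the networks. They show what a small residual can certify, and make no claim about the output of a particular training algorithm.

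One range remains undecided. For $0<\alpha<1/(2k+1)$, with the initial error measured in a sufficiently strong norm, the infimum $\sigma_*$ of the losses valid for all admissible drifts satisfies
$$k-1<\max_{m\ge1}\sigma_m\le\sigma_*\le k-(2k+1)\alpha<k .$$
We have not determined $\sigma_*$ there. Formula (1.1) cannot hold throughout this range, since $\sigma_2>\sigma_1$ when $\alpha<1/(4k)$. Taking $m=\lceil(2k\alpha)^{-1/2}\rceil$ gives $\sigma_*\ge k-\sqrt{2k\alpha}-(k+\frac12)\alpha$. At $\alpha=0$ we have $\sigma_m\to k$, so no real loss below $k$ is possible.

## Appendix A. Existence of Smooth Solutions for Interior Drifts

**Theorem A.1.** *Let $\alpha\in[0,2]$, and let $u$ be admissible and vanish in a fixed neighborhood of $\partial\Omega$. For $R\in\mathcal X$ and $e_0\in\mathcal D^\infty$, there is a unique $e\in\mathcal X$ with $\mathcal Le=R$ and $e(0)=e_0$. If $e_0=0$ and $R=0$ on $[0,t_0]$, then $e=0$ on $[0,t_0]$.*

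*Proof.* Let $e_N$ be the Galerkin approximation in the span of $w_1,\dots,w_N$. The function $Le_N$ is smooth and compactly supported in $\Omega$, so $\Lambda^{2n}Le_N=(-\Delta)^nLe_N$. By skew-symmetry of $L$,
$$|(\Lambda^{2n}Le_N,\Lambda^{2n}e_N)|=|([\Delta^n,L]e_N,\Delta^ne_N)|\lesssim\|\Lambda^{2n}e_N\|^2 .$$
Gronwall's inequality bounds $e_N$ in $L^\infty(0,T;\mathcal D(\Lambda^{2n}))$ for every $n$, uniformly in $N$. A weak limit solves the problem.

Since $u$ vanishes near the boundary, $L$ and its time derivatives map $\mathcal D(\Lambda^{2n+2})$ to $\mathcal D(\Lambda^{2n})$. The equation then gives smoothness in time in each of these spaces. Uniqueness and the last assertion follow from the $L^2$ energy inequality. ∎

## References

[1] E. Abdo, L. Chai, R. Hu and X. Yang, *Convergence analysis of PINNs for fractional diffusion equations in bounded domains*, arXiv:2601.01462.

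[2] E. Abdo and Q. Lin, *Long-time dynamics of the forced critical SQG on bounded domains*, arXiv:2409.05209.

[3] D. Arsénio and N. Lerner, *An energy method for averaging lemmas*, arXiv:2006.16058.

[4] R. Beals, *Characterization of pseudodifferential operators and applications*, Duke Math. J. 44 (1977).

[5] P.-É. Chaudru de Raynal, S. Menozzi and E. Priola, *Schauder estimates for drifted fractional operators in the supercritical case*, arXiv:1902.02616.

[6] J.-H. Choi, H. Lim, J. Seo, Y.-J. Sim and C. Song, *Fractional parabolic partial differential equations in anisotropic spectral Barron spaces: regularity and neural approximation*, arXiv:2607.27781.

[7] P. Constantin and M. Ignatova, *Remarks on the fractional Laplacian with Dirichlet boundary conditions and applications*, Int. Math. Res. Not. (2017).

[8] F. Golse, P.-L. Lions, B. Perthame and R. Sentis, *Regularity of the moments of the solution of a transport equation*, J. Funct. Anal. 76 (1988).

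[9] A. Greenleaf and A. Seeger, *Oscillatory integral operators with low-order degeneracies*, arXiv:math/0007167.

[10] T. Hmidi and S. Keraani, *Global solutions of the super-critical 2D quasi-geostrophic equation in Besov spaces*, Adv. Math. 214 (2007).

[11] T. Kato, *Smooth operators and commutators*, Studia Math. 31 (1968).

[12] R. B. Melrose, *The Atiyah–Patodi–Singer Index Theorem*, A K Peters, 1993.

[13] R. Metzler and J. Klafter, *The random walk's guide to anomalous diffusion: a fractional dynamics approach*, Phys. Rep. 339 (2000).

[14] S. Mishra and R. Molinaro, *Estimates on the generalization error of physics-informed neural networks for approximating PDEs*, IMA J. Numer. Anal. 43 (2023).

[15] D. H. Phong and E. M. Stein, *The Newton polyhedron and oscillatory integral operators*, Acta Math. 179 (1997).

[16] A. Pinkus, *Approximation theory of the MLP model in neural networks*, Acta Numer. 8 (1999).

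[17] M. Raissi, P. Perdikaris and G. E. Karniadakis, *Physics-informed neural networks: a deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations*, J. Comput. Phys. 378 (2019).

[18] L. Silvestre, *On the differentiability of the solution to an equation with drift and fractional diffusion*, arXiv:1012.2401.

[19] M. Zeinhofer, R. Masri and K.-A. Mardal, *A unified framework for the error analysis of physics-informed neural networks*, IMA J. Numer. Anal.
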